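\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{df}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\d{\,\mathrm{d}}
\def\M{\mathcal{M}}
\def\Ro{\mathcal{R}_o}
\def\Ub{\overline{U}}
\def\eps{\varepsilon}

\title[A Regularity Threshold for Optimal Vaccination]{A Sharp Regularity Threshold for Optimal Vaccination in a SIRS Model with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Federico, Ferrari and Torrente study discounted optimal vaccination in a SIRS model by means of semiconcave viscosity solutions and of a closed-loop flow defined almost everywhere. For the quadratic costs of their case study, we determine for which reproduction numbers $\Ro$ this theory can always be replaced by a classical one. If $\Ro\leq1$, the minimal cost function is convex and $C^{1,1}$ in suitable coordinates, and the unique optimal policy is a locally Lipschitz feedback. For every $\Ro>1$ and all cost weights, these conclusions fail in the following regime: immunity is sufficiently long-lasting, the discount rate is comparable to the rate of loss of immunity, and the vaccination capacity falls short of the elimination level by a small fraction $\eps$. There, on a set of initial states of positive length, the optimal policy is not unique and the minimal cost function is not differentiable. Moreover, every continuous feedback has, from some initial state, a closed-loop solution that costs at least $c/(\eps\ln^2(1/\eps))$ times the minimum. The same lower bound holds for the Filippov solutions of every measurable feedback.
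\end{abstract}

\maketitle

{\textbf{Keywords}}: SIRS model; optimal vaccination; hidden convexity; indifference points; discontinuous feedback; lower bound.

\smallskip

{\textbf{MSC2020 subject classification}}: 49K15, 49L20, 49N35, 92D30.

\smallskip

{\textbf{JEL classification}}: C61, I18.

\section{Introduction}

A vaccination plan is most useful when it comes as a feedback, that is, as a rule converting the current state of the epidemic into a vaccination rate. Since the state is only estimated, one would like this rule to be continuous. Strictly convex costs do not by themselves ensure this, because the incidence term makes the optimization problem nonconvex. The usual uniqueness argument for the optimality system requires a short time horizon (see, e.g., \cite{FLM}). For the SIR model with linear costs, it is shown in \cite{LT} that optimal vaccination policies need not be unique and that the value function need not be smooth. In lockdown models, initial states with several optimal policies (indifference, or Skiba, points) are computed numerically in \cite{Caulkins}, while sufficient optimality conditions under SIRS dynamics are given in \cite{GLN}.

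Federico, Ferrari and Torrente \cite{FFT} treat infinite-horizon vaccination in the SIRS model without assuming smoothness. Their verification theorem applies to semiconcave viscosity solutions of the Hamilton-Jacobi-Bellman equation, and it uses the two one-sided derivatives with respect to the susceptible fraction. They solve the closed-loop equation for almost every initial state, as a Regular Lagrangian Flow, and they illustrate the theory with quadratic costs. Their work leaves open whether the minimal cost function $V$ actually has kinks, whether the exceptional initial states can be removed, and how much is lost by using a continuous rule.

In this paper we address these questions for the quadratic costs of \cite{FFT}. The answer is governed by the natural reproduction number $\Ro=\beta/\gamma$, where $\beta$ and $\gamma$ are the transmission and recovery rates. Suppose first that $\Ro\leq1$ or, more generally, that the discount rate $r>0$ is at least $2(\beta-\gamma)$. We prove that $V$ is then a convex $C^{1,1}$ function of $(\ln i,s+i)$, where $s$ and $i$ are the susceptible and infected fractions. The optimal policy is unique from every initial state, and it is given by a locally Lipschitz feedback (Theorem \ref{thm:smooth}). No smallness of the costs, of the capacity or of the initial prevalence is required.

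Our main result is that this cannot be extended to any $\Ro>1$, not even approximately (Theorem \ref{thm:main}). Let the maximal vaccination rate be $1-\eps$ times the rate needed for elimination, with $\eps$ small. Let the rate $\eta$ of loss of immunity be small enough, and let $\eta\leq r\leq2\eta$. Then there is a set of indifference points of positive length, and $V$ is not differentiable on it. Furthermore, every continuous feedback has a closed-loop solution whose cost exceeds the minimum by a factor of order at least $1/(\eps\ln^2(1/\eps))$. The bound extends to upper semicontinuous interval-valued feedbacks. It follows that an almost everywhere optimal flow has no continuous version in this regime. It also follows that the feedback condition of \cite{FFT} does not guarantee optimality if the two one-sided derivatives are replaced by the interval between them (Corollary \ref{cor:FFT}).

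The closest results known to us are the linear-cost SIR example of \cite{LT} and those of \cite{KV}. The latter paper constructs a control-affine problem with quadratic control cost and two optimal solutions. It also shows, under stability hypotheses, that smooth feedbacks approximate a semiconcave value function in $L^p$ for $p<\infty$. Theorem \ref{thm:main} shows that, in a standard epidemic model, the worst-case relative error of such feedbacks admits no bound independent of the parameters. We are not aware of an earlier lower bound of this kind in epidemic control, nor of an exact threshold such as that of Corollary \ref{cor:threshold}.

The proof of Theorem \ref{thm:smooth} follows the pattern of the Leitmann-Stalford sufficiency argument \cite{LS}. The new ingredient is a bound on the costates, which we read off the value of the Hamiltonian and which gives the nonconvex term the right sign. The mechanism behind Theorem \ref{thm:main} is the outbreak that ends a vaccination ``honeymoon'' (cf.\ \cite{MA}). The planner can accept a small wave soon, or postpone a large wave until it is heavily discounted. A continuous passage from one option to the other meets a wave which is large and hardly discounted. Connectedness arguments of this type are classical in feedback stabilization (see \cite{Sontag}); our task is to estimate the three costs.

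Section \ref{sec:setting} sets up the problem. Sections \ref{sec:below} and \ref{sec:above} deal with the two sides of the threshold, and Section \ref{sec:concl} concludes. Two standard facts are proved in the Appendix.

\section{Problem Formulation}
\label{sec:setting}

\subsection{The SIRS Model}

Let $\beta,\gamma,\eta,\Ub>0$, set $U:=[0,\Ub]$, and let $\mathcal{U}$ be the set of measurable maps $u:\R_+\to U$, identified when they agree a.e. The susceptible and infected fractions evolve as
\begin{equation}
\label{eq:dyn}
S'=-\beta SI-uS+\eta(1-S-I),\qquad I'=(\beta S-\gamma)I,
\end{equation}
and $R:=1-S-I$ is the immunized fraction. We abbreviate \eqref{eq:dyn} as $X'=f(X,u)$, with $X=(S,I)$. The initial state $x=(s,i)$ belongs to
$$\M:=\{(s,i)\in\R^2:\ s>0,\ i>0,\ s+i<1\},$$
and $X^{x,u}=(S^{x,u},I^{x,u})$ denotes the corresponding solution. In $\M$ one has $S'\geq-(\beta+\Ub)S$, $I'\geq-\gamma I$ and $R'\geq-\eta R$, so that $X^{x,u}$ remains in $\M$ at all times.

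\subsection{The Social Planner Problem}

Throughout the paper $r,a,b>0$, and the running cost is that of \cite[Section 4]{FFT}:
$$C(s,i,u):=\tfrac12\big(ai^2+b(us)^2\big).$$
We set
$$J(x;u):=\int_0^\infty e^{-rt}C\big(X^{x,u}(t),u(t)\big)\d t,\qquad V(x):=\inf_{u\in\mathcal{U}}J(x;u).$$
The minimizer of $u\mapsto C(s,i,u)-usp$ over $U$ is
$$U^\star(s,p):=\min\Big\{\Ub,\frac{\max\{p,0\}}{bs}\Big\}.$$
We do not use the semiconcavity of $V$ stated in \cite[Theorem 3.1]{FFT}. The following two facts, proved in the Appendix, are all we need.

\begin{proposition}
\label{prop:exist}
An optimal control exists from every $x\in\M$, and $V$ is positive and continuous. If $x_n\to x$ in $\M$ and $u_n\in\mathcal{U}$ converge weakly$^*$ to $u$, then $X^{x_n,u_n}\to X^{x,u}$ locally uniformly. If in addition each $u_n$ is optimal from $x_n$, then $u$ is optimal from $x$.
\end{proposition}

\begin{proposition}
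\label{prop:diff}
If $V$ is differentiable at $x=(s,i)$, then the optimal control from $x$ is unique. It has a continuous version, which satisfies $u(0)=U^\star(s,V_s(x))$.
\end{proposition}

\section{The Solution below the Epidemic Threshold}
\label{sec:below}

In this section we use the variables $\xi:=\ln I$ and $z:=S+I$, which map $\M$ diffeomorphically onto the convex open set $\Omega:=\{(\xi,z):e^\xi<z<1\}$. Writing $w:=uS$, the dynamics become
$$\xi'=\beta(z-I)-\gamma,\qquad z'=\eta(1-z)-\gamma I-w.$$

Fix a horizon $T<\infty$, and let $J_T$ and $V_T$ be the cost and the minimal cost over $[0,T]$. An optimal control exists, as in Proposition \ref{prop:exist}. The Hamiltonian is
$$H:=\tfrac12e^{-rt}(aI^2+bw^2)+\mu(\beta S-\gamma)+\nu(\eta R-\gamma I-w).$$
The endpoint is free, so Pontryagin's principle holds in normal form. Along an optimal trajectory there are thus Lipschitz costates $\mu,\nu$, associated with $\xi,z$, such that $u$ minimizes $H$ over $U$ and
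\begin{equation}
\label{eq:adj}
\mu'=-Iq,\qquad \nu'=\eta\nu-\beta\mu+m,\qquad \mu(T)=\nu(T)=0,
\end{equation}
where
$$\sigma:=\nu-be^{-rt}w,\qquad m:=\sigma u,\qquad q:=ae^{-rt}I-\beta\mu-\gamma\nu+m.$$
The minimum condition says that $u=U^\star(S,e^{rt}\nu)$, or equivalently that
\begin{equation}
\label{eq:min}
\sigma\,(u-\tilde u)\geq0\qquad\text{for all }\tilde u\in U.
\end{equation}
In particular, $0\leq m\leq\Ub\max\{\nu,0\}$. The next estimate is the key to this section.

\begin{proposition}
\label{prop:costate}
Assume $r\geq2(\beta-\gamma)$. Then on $[0,T]$
\begin{equation}
\label{eq:costate}
\mu\geq0,\qquad\nu\geq0,\qquad\beta\mu+\gamma\nu\leq\tfrac a2e^{-rt}I.
\end{equation}
Consequently, $0\leq q\leq a(1+\Ub/\gamma)e^{-rt}$.
\end{proposition}

\begin{proof}
Let $[t_0,T]\subseteq[0,T]$ be the largest interval ending at $T$ on which $\beta\mu+\gamma\nu\leq ae^{-rt}I$. We prove \eqref{eq:costate} on $[t_0,T]$. By continuity and $I>0$, this forces $t_0=0$.

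\emph{Step 1.} On $[t_0,T]$ we have $q\geq0$, so $\mu$ is nonincreasing and nonnegative. Wherever $\nu<0$ we have $m=0$, and hence $\nu'<0$. As $\nu(T)=0$, it follows that $\nu\geq0$. Moreover,
\begin{equation}
\label{eq:numu}
\nu(t)=\int_t^Te^{-\eta(\tau-t)}(\beta\mu-m)(\tau)\d\tau\leq\frac{\beta}{\eta}\,\mu(t).
\end{equation}
Set $A(t):=\frac a2\int_t^Te^{-r\tau}I(\tau)^2\d\tau$. From \eqref{eq:adj},
$$(\mu+I\nu)'=-ae^{-rt}I^2+(\beta S+\eta)I\nu\geq-ae^{-rt}I^2.$$
Therefore $0\leq\mu\leq\mu+I\nu\leq2A$, and the assumption on $r$ gives
\begin{equation}
\label{eq:muA}
(\beta-\gamma)\mu\leq rA.
\end{equation}

\emph{Step 2.} Let $h(t)$ be the value of $H$ along the extremal. The control $u=U^\star(S,e^{rt}\nu)$ is Lipschitz and $u'\,\partial_uH=0$ a.e., so that $h'=\partial_tH=-re^{-rt}C$. Since $h(T)\geq0$, we get $h\geq rA$. On the other hand, substituting $S=1-I-R$,
$$h=\tfrac a2e^{-rt}I^2+\big(\tfrac b2e^{-rt}w^2-\nu w\big)+(\beta-\gamma)\mu-I(\beta\mu+\gamma\nu)-R(\beta\mu-\eta\nu).$$
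The term containing $w$ is nonpositive, because $u$ minimizes $H$ and $0\in U$. By \eqref{eq:numu} and \eqref{eq:muA},
$$rA\leq h\leq\tfrac a2e^{-rt}I^2+rA-I(\beta\mu+\gamma\nu),$$
which completes the proof of \eqref{eq:costate}. The bounds on $q$ follow from $0\leq m\leq\Ub\nu$.
\end{proof}

Given two trajectories $X$ and $\bar X$, we write $\Delta S:=S-\bar S$, and similarly for the other variables. We also set
$$B:=\Delta I-\bar I\Delta\xi=I-\bar I+\bar I\ln(\bar I/I).$$
Taylor's formula for $y\mapsto y\ln y$ on $(0,1)$ and for the exponential on $(-\infty,0)$ yields
\begin{equation}
\label{eq:B}
\tfrac12(\Delta I)^2\leq B\leq\tfrac12(\Delta\xi)^2.
\end{equation}

\begin{lemma}
\label{lem:incr}
Let $X$ and $\bar X$ be driven by the same control, and set
$$k:=\eta+\tfrac\beta2(S+\bar S),\qquad E:=B+\frac{\beta}{2k}(\Delta S)^2.$$
Then $E(t)\leq e^{\max\{\beta-\gamma,0\}t}E(0)$.
\end{lemma}

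\begin{proof}
Let $\hat S:=(S+\bar S)/2$ and $\hat I:=(I+\bar I)/2$. Since $\Delta(SI)=\hat I\Delta S+\hat S\Delta I$,
$$(\Delta S)'=-(\eta+u+\beta\hat I)\Delta S-k\Delta I,\qquad B'=(\beta\bar S-\gamma)B+\beta\,\Delta S\,\Delta I.$$
Hence
$$E'=(\beta\bar S-\gamma)B-\frac\beta k\Big(\eta+u+\beta\hat I+\frac{k'}{2k}\Big)(\Delta S)^2.$$
As $SI+\bar S\bar I\leq4\hat S\hat I$, we have $k'\geq-\beta\hat S(2\beta\hat I+u)\geq-k(2\beta\hat I+u)$. The large bracket is thus positive, and $E'\leq\max\{\beta-\gamma,0\}E$.
\end{proof}

\begin{theorem}
\label{thm:smooth}
Assume $r\geq2(\beta-\gamma)$, which holds for every $r>0$ if $\Ro\leq1$. Then:
\begin{enumerate}
\item $V(s,i)=W(\ln i,s+i)$, where $W:\Omega\to\R$ is convex and has a Lipschitz gradient. In particular, $V\in C^{1,1}_{\mathrm{loc}}(\M)$.
\item From every $x\in\M$ the optimal control is unique, and it is generated by the locally Lipschitz feedback $(s,i)\mapsto U^\star(s,V_s(s,i))$.
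\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\bar u$ be optimal on $[0,T]$ from $\bar x$, with trajectory $\bar X$, and let $\mu,\nu,\sigma,m,q$ refer to it. Let $X=X^{x,u}$ be any other trajectory. By \eqref{eq:adj} and $\Delta z=\Delta S+\Delta I$,
\begin{align*}
(\mu\Delta\xi+\nu\Delta z)'&=-\bar Iq\Delta\xi+\beta\mu\Delta S+(m-\beta\mu)\Delta z-\gamma\nu\Delta I-\nu\Delta w\\
&=qB-ae^{-rt}\bar I\Delta I+m\Delta S-\nu\Delta w.
\end{align*}
We add the difference of the discounted running costs, observe that $m\Delta S-\sigma\Delta w=\sigma(\bar u-u)S$, and integrate. Denoting by $\zeta,\bar\zeta\in\Omega$ the images of $x,\bar x$, and setting $p_T:=(\mu(0),\nu(0))$, we obtain
\begin{multline}
\label{eq:identity}
J_T(x;u)-V_T(\bar x)-\langle p_T,\zeta-\bar\zeta\rangle\\
=\int_0^T\Big(\tfrac12e^{-rt}\big(a(\Delta I)^2+b(\Delta w)^2\big)+qB+\sigma(\bar u-u)S\Big)\d t.
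\end{multline}

\emph{Step 2.} For every $u$, the integrand is nonnegative by \eqref{eq:min}, \eqref{eq:B} and Proposition \ref{prop:costate}. For $u=\bar u$, its last term vanishes and $|\Delta w|\leq\Ub|\Delta S|$. In that case, by \eqref{eq:B}, Proposition \ref{prop:costate} and Lemma \ref{lem:incr}, the integrand is at most
$$Ke^{-rt}E(t)\leq Ke^{-rt/2}E(0),$$
where $K$ denotes constants independent of $T,x,\bar x$. Also $E(0)\leq K|\zeta-\bar\zeta|^2$, by \eqref{eq:B}, $k\geq\eta$ and $|\Delta S|\leq|\Delta z|+|\Delta\xi|$. Thus
$$0\leq V_T(x)-V_T(\bar x)-\langle p_T,\zeta-\bar\zeta\rangle\leq K|\zeta-\bar\zeta|^2.$$
As $T\to\infty$, $V_T\to V$ uniformly, and $p_T$ stays bounded by \eqref{eq:costate}. Hence, for each $\bar\zeta\in\Omega$ there is $p\in\R^2$ with
$$0\leq W(\zeta)-W(\bar\zeta)-\langle p,\zeta-\bar\zeta\rangle\leq K|\zeta-\bar\zeta|^2\qquad\text{for all }\zeta\in\Omega.$$
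Both $W$ and $K|\cdot|^2-W$ are therefore convex on $\Omega$, which gives (1).

\emph{Step 3.} Uniqueness follows from (1) and Proposition \ref{prop:diff}. Tails of an optimal control are optimal, so the same proposition gives $u(t)=U^\star(S(t),V_s(X(t)))$ for all $t\geq0$.
\end{proof}

\section{A Lower Bound above the Epidemic Threshold}
\label{sec:above}

Now let $\beta>\gamma$. Under a constant rate $u$, the disease-free equilibrium has $S=\eta/(\eta+u)$. The elimination level, at which this equals $\gamma/\beta$, is $u=\eta(\Ro-1)$. We shall work in the regime
\begin{equation}
\label{eq:regime}
\Ub=(1-\eps)\,\eta\,(\Ro-1),\qquad 0<\eta\leq\min\Big\{\eps^2,\frac ab\,\eps^6\Big\},\qquad\eta\leq r\leq2\eta.
\end{equation}
As $\eps$ ranges over any interval $(0,\eps_0]$, these triples $(\eta,r,\Ub)$ form a set with nonempty interior.

\begin{df}
\label{def:feedback}
An \emph{interval feedback} is a map $F(x)=[F_-(x),F_+(x)]\subseteq U$, $x\in\M$, where $F_-\leq F_+$, $F_-$ is lower semicontinuous and $F_+$ is upper semicontinuous. A control $u\in\mathcal{U}$ is \emph{generated by $F$ from $x$} if $u(t)\in F(X^{x,u}(t))$ for a.e.\ $t\geq0$.
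\end{df}

Continuous feedbacks are the case $F_-=F_+$. If $\varphi:\M\to U$ is measurable, its essential lower and upper limits define an interval feedback. Since $f$ is affine in $u$, the trajectories it generates are the Filippov solutions of $X'=f(X,\varphi(X))$.

\begin{theorem}
\label{thm:main}
Let $\Ro>1$. There exist $c_0>0$ and $\eps_0\in(0,1)$, depending only on $\beta$ and $\gamma$, with the following property. Let $a,b>0$ and $0<\eps\leq\eps_0$, let \eqref{eq:regime} hold, and set
$$N_\eps:=\frac{c_0}{\eps\ln^2(1/\eps)}.$$
Then there is a rectangle $Q=[s_0,\gamma/\beta]\times[\eta^3,\eta^2]\subset\M$ such that, for every $i\in[\eta^3,\eta^2]$:
\begin{enumerate}
\item There is $x=(s,i)\in Q$ from which at least two controls are optimal, and $V$ is not differentiable at $x$.
\item For every interval feedback $F$, there are $x=(s,i)\in Q$ and a control $u$ generated by $F$ from $x$ such that
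$$J(x;u)>N_\eps\,V(x).$$
\end{enumerate}
\end{theorem}

The set of points in (1) projects onto $[\eta^3,\eta^2]$, so it has positive one-dimensional Hausdorff measure.

Until the end of the proof, $c$ and $K$ denote positive constants that depend only on $\beta,\gamma$ and may change from line to line. We decrease $\eps_0$ finitely many times, depending only on $\beta,\gamma$; this also makes $\eta\leq\eps_0^2$ small. Set
$$\kappa:=\eta+\Ub,\quad G:=\eps\eta(\beta-\gamma),\quad\omega:=\frac G\kappa,\quad\theta:=\frac{G}{4\beta^2},\quad T:=\frac1\kappa,\quad\Lambda:=6\Ro\ln\frac1\eps.$$
For small $\eps_0$ we have $\eta\leq\beta$, $\Lambda\geq1$, and
\begin{equation}
\label{eq:sizes}
\eta\leq\kappa\leq\Ro\eta,\qquad c\eps\leq\omega\leq K\eps,\qquad\eta^2<\theta,\qquad\frac{a\eta^4+b\Ub^2}{2r}\leq Ka\eps^6.
\end{equation}
The last inequality bounds the whole cost of vaccination, plus the cost of infections during the times at which $I\leq\eta^2$.

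We use the growth rate $Y:=\beta S-\gamma$ as a variable. It satisfies
\begin{equation}
\label{eq:Y}
I'=YI,\qquad Y'=G-\kappa Y-\beta(\eta+\gamma+Y)I+(\Ub-u)\beta S.
\end{equation}
Hence, under any control,
\begin{equation}
\label{eq:Ybounds}
G-\kappa Y-2\beta^2I\leq Y'\leq\beta\eta,
\end{equation}
where the upper bound is $S'\leq\eta$. In particular,
\begin{equation}
\label{eq:low}
Y'\geq\tfrac G2-\kappa Y\qquad\text{as long as }I\leq\theta.
\end{equation}
We choose $s_0:=(\gamma-\Lambda\omega)/\beta$. Then $Q\subset\M$ for small $\eps_0$, with $Y(0)=-\Lambda\omega$ on the left edge of $Q$ and $Y(0)=0$ on the right edge. Policies will be classified by comparing $\theta$ with the early peak
$$P(x;u):=\max_{0\leq t\leq T}I^{x,u}(t).$$

\subsection{Two Inexpensive Policies}

The first policy waits until prevalence stops falling, and so keeps all waves small. The second one vaccinates at once, and so postpones the first wave.

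\begin{lemma}
\label{lem:wait}
For every $x\in Q$ one has $V(x)\leq Ka\Lambda^2\eps^4$.
\end{lemma}

\begin{proof}
Take $u=0$ until the first time $\tau\geq0$ at which $Y=0$, and $u=\Ub$ afterwards.

\emph{Step 1.} On $[0,\tau)$ we have $I\leq i\leq\eta^2<\theta$, so that
$$Y'=\beta\eta(1-S)-\beta(\eta+\beta S)I\geq\eta(\beta-\gamma)-\tfrac G2\geq\tfrac12\eta(\beta-\gamma).$$
Thus $\tau\leq K\Lambda\eps/\eta$, and $|Y|\leq\Lambda\omega$ on $[0,\tau]$. Since $\eta\ln(1/\eta)\leq2\eps^2\ln(1/\eps)$, we find
\begin{equation}
\label{eq:depth}
\ln\frac1{I(\tau)}\leq3\ln\frac1\eta+\Lambda\omega\tau\leq\frac{K\Lambda^2\eps^2}{\eta}.
\end{equation}

\emph{Step 2.} Let $I_*:=G/(\beta(\eta+\gamma))$, so that $\theta\leq I_*\leq K\eps\eta\leq1$. For $t\geq\tau$, \eqref{eq:Y} reads
$$Y'=-(\kappa+\beta I_*)Y-\beta(\eta+\gamma+Y)(I-I_*).$$
We use a Lyapunov function of the usual Volterra type (cf.\ \cite{ORegan}):
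$$L:=\int_0^Y\frac{y}{\eta+\gamma+y}\d y+\beta\Big(I-I_*-I_*\ln\frac I{I_*}\Big),\qquad L'=-\frac{(\kappa+\beta I_*)Y^2}{\eta+\gamma+Y}\leq0.$$
By \eqref{eq:depth}, $L(\tau)\leq\beta I_*\ln(1/I(\tau))\leq K\Lambda^2\eps^3$. Both summands of $L$ are nonnegative. The first is at least $Y^2/(4\beta)$, and the second is at least $\beta(I/2-I_*)$. Hence, for $t\geq\tau$,
\begin{equation}
\label{eq:sup}
I\leq K\Lambda^2\eps^3,\qquad|Y|\leq K\Lambda\eps^{3/2}\leq K\eps.
\end{equation}

\emph{Step 3.} For $t\geq\tau$, the function $Z:=Y+\beta I$ satisfies $|Z|\leq K\eps$ and $Z'=G-\kappa Y-\beta(\eta+\gamma)I$. Integrating by parts and using $\kappa\leq\Ro r$,
$$\beta(\eta+\gamma)\int_\tau^\infty e^{-r(t-\tau)}I\d t=\frac Gr+Z(\tau)-\int_\tau^\infty e^{-r(t-\tau)}(\kappa Y+rZ)\d t\leq K\eps.$$
Together with \eqref{eq:sup}, this gives $\int_\tau^\infty e^{-rt}I^2\d t\leq K\Lambda^2\eps^4$. The remaining costs are at most $Ka\eps^6$ by \eqref{eq:sizes}.
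\end{proof}

\begin{lemma}
\label{lem:postpone}
On the left edge of $Q$ one has $V(x)\leq Ka\eps^6$.
\end{lemma}

\begin{proof}
Take $u\equiv\Ub$. Then $Y'\leq G-\kappa Y$, so that $Y(t)\leq\omega-(\Lambda+1)\omega e^{-\kappa t}$. Using $1-e^{-y}\geq y/(1+y)$ for $y\geq0$, we obtain
$$\ln\frac{I(t)}{i}\leq\frac\omega\kappa\Big(\kappa t-(\Lambda+1)(1-e^{-\kappa t})\Big)\leq0\qquad\text{for }0\leq t\leq\Lambda T.$$
By \eqref{eq:sizes}, it remains to bound the cost of infections after time $\Lambda T$. We have $\gamma I\leq\eta-(S+I)'$ and $0<S+I<1$. Integrating by parts and using $rT\geq1/\Ro$,
\[
\int_{\Lambda T}^\infty e^{-rt}I^2\d t\leq\int_{\Lambda T}^\infty e^{-rt}I\d t\leq\frac{e^{-r\Lambda T}}{\gamma}\Big(\frac\eta r+1\Big)\leq\frac{2\eps^6}{\gamma}.\qedhere
\]
\end{proof}

\subsection{The Cost of an Intermediate Policy}

Once prevalence reaches $\theta$ with a sizeable growth rate, no admissible control can prevent a wave.

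\begin{lemma}
\label{lem:wave}
Let $x\in\M$, $u\in\mathcal{U}$ and $y\geq\eta^{4/5}$. If $I(t_*)=\theta$ and $Y(t_*)\geq2y$ at some time $t_*\leq T$, then $J(x;u)\geq cay^3$.
\end{lemma}

\begin{proof}
For small $\eps_0$, \eqref{eq:sizes} gives $\kappa\ln(1/\theta)\leq2\Ro\eta\ln(1/\eta)\leq y/2$. Let $t_1$ be the first time after $t_*$ at which $Y=y$. On $[t_*,t_1)$ the function $I$ grows at rate at least $y$ and stays below $1$. Therefore $t_1\leq t_*+\ln(1/\theta)/y\leq2T$.

Let $t_0$ be the last time in $[t_*,t_1]$ at which $Y=2y$. On $[t_0,t_1]$ we have $y\leq Y\leq2y$ and $\theta\leq I<1$, so that $\int_{t_0}^{t_1}Y\d t\leq\ln(1/\theta)$. By \eqref{eq:Ybounds},
$$y=Y(t_0)-Y(t_1)\leq\kappa\ln\frac1\theta+2\beta^2\int_{t_0}^{t_1}I\d t\leq\frac y2+\frac{2\beta^2}{y}\big(I(t_1)-I(t_0)\big).$$
Thus $I(t_1)-I(t_0)\geq y^2/(4\beta^2)$, and
$$\int_{t_0}^{t_1}I^2\d t\geq\frac1{2y}\int_{t_0}^{t_1}II'\d t\geq\frac{(I(t_1)-I(t_0))^2}{4y}\geq\frac{y^3}{64\beta^4}.$$
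The claim follows, because $e^{-rt}\geq e^{-4}$ on $[0,2T]$.
\end{proof}

We call a pair $(x,u)\in Q\times\mathcal{U}$ \emph{critical} if either $P(x;u)=\theta$, or $x$ lies on the left edge of $Q$ and $P(x;u)\geq\theta$.

\begin{proposition}
\label{prop:gap}
The constants $c_0$ and $\eps_0$ can be chosen so that $N_\eps\geq1$ and:
\begin{itemize}
\item[(a)] on the right edge of $Q$, $P(x;u)>\theta$ for every $u\in\mathcal{U}$;
\item[(b)] every critical pair satisfies $J(x;u)>N_\eps V(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} Suppose $Y(0)=0$ and $P(x;u)\leq\theta$. By \eqref{eq:low}, $Y(t)\geq\frac\omega2(1-e^{-\kappa t})$ on $[0,T]$. Since $\eps\geq\eta^{1/2}$, for small $\eps_0$ we get
$$\ln\frac{I(T)}{i}\geq\frac{\omega}{2e\kappa}\geq c\eta^{-1/2}>3\ln\frac1\eta\geq\ln\frac1i.$$
This contradicts $I(T)<1$ and proves (a).

\emph{Step 2.} Suppose $x\in Q$ and $P(x;u)=\theta$. By \eqref{eq:low}, $e^{\kappa t}Y$ is strictly increasing on $[0,T]$, so $Y$ can change sign only from negative to positive. The maximum of $I$ is then attained at an endpoint, and $i<\theta$ implies $I(T)=\theta$. Integrating \eqref{eq:low} from $t$ to $T$ gives
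$$Y(t)\leq e^{\kappa(T-t)}Y(T)-\tfrac\omega2\big(e^{\kappa(T-t)}-1\big).$$
Consequently,
$$0<\kappa\ln\frac\theta i=\kappa\int_0^TY\d t\leq(e-1)Y(T)-\tfrac\omega2(e-2),$$
and $Y(T)\geq\omega/5$. Lemma \ref{lem:wave} applies with $y=\omega/10\geq c\eta^{1/2}\geq\eta^{4/5}$. Together with Lemma \ref{lem:wait}, it yields
\begin{equation}
\label{eq:ratio1}
J(x;u)\geq ca\eps^3\geq\frac{c}{\eps\Lambda^2}\,V(x).
\end{equation}

\emph{Step 3.} Suppose $Y(0)=-\Lambda\omega$ and $P(x;u)\geq\theta$. Let $t_*\leq T$ be the first time at which $I=\theta$. As in Step 2, there is $\tau\in(0,t_*)$ with $Y<0$ on $[0,\tau)$ and $Y>0$ on $(\tau,t_*]$. From $Y'\leq\beta\eta$ we obtain
$$\ln\frac{\theta}{I(\tau)}\geq-\int_0^\tau Y\d t\geq-\frac1{\beta\eta}\int_0^\tau YY'\d t=\frac{\Lambda^2\omega^2}{2\beta\eta}.$$
By \eqref{eq:low}, $Y'\geq G/4$ at a.e.\ time in $[0,t_*]$ at which $Y\leq\omega/4$. If $Y(t_*)<\omega/4$, it follows that $Y<\omega/4$ on all of $[\tau,t_*]$, and then
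$$\tfrac12Y(t_*)^2=\int_\tau^{t_*}YY'\d t\geq\frac G4\ln\frac\theta{I(\tau)}\geq\frac{G\Lambda^2\omega^2}{8\beta\eta}\geq c\eps^3.$$
In either case, $Y(t_*)\geq c\eps^{3/2}\geq c\eta^{3/4}\geq2\eta^{4/5}$ for small $\eps_0$. Lemmas \ref{lem:wave} and \ref{lem:postpone} give
\begin{equation}
\label{eq:ratio2}
J(x;u)\geq ca\eps^{9/2}\geq c\eps^{-3/2}\,V(x).
\end{equation}
Since $V>0$, (b) follows from \eqref{eq:ratio1} and \eqref{eq:ratio2} if $c_0$ is small. A last reduction of $\eps_0$ ensures $N_\eps\geq1$.
\end{proof}

\subsection{Proof of the Lower Bound and Consequences}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $i\in[\eta^3,\eta^2]$ and let $\Sigma:=[s_0,\gamma/\beta]\times\{i\}$.

\emph{Step 1.} Let $\Sigma_+$ (respectively, $\Sigma_-$) be the set of $x\in\Sigma$ admitting an optimal control with $P\geq\theta$ (respectively, $P\leq\theta$). By Proposition \ref{prop:exist} and the weak$^*$ sequential compactness of $\mathcal{U}$, these two sets are closed and cover $\Sigma$. By Proposition \ref{prop:gap}, the right endpoint of $\Sigma$ lies in $\Sigma_+$ and no optimal pair is critical. In particular, the left endpoint lies in $\Sigma_-$.

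Since $\Sigma$ is connected, there is $x\in\Sigma_+\cap\Sigma_-$. No optimal control from $x$ has $P=\theta$, so one has $P>\theta$ and another has $P<\theta$. By Proposition \ref{prop:diff}, $V$ is not differentiable at $x$. This proves (1).

\emph{Step 2.} Let $F$ be an interval feedback, and define the Lipschitz functions
$$\varphi_n(x):=\inf_{x'\in\M}\big\{F_-(x')+n|x-x'|\big\},\qquad 0\leq\varphi_n\leq F_-\leq F_+.$$
By the semicontinuity of $F_\pm$, whenever $x_n\to x$ in $\M$ we have
\begin{equation}
\label{eq:sandwich}
F_-(x)\leq\liminf_n\varphi_n(x_n)\leq\limsup_n\varphi_n(x_n)\leq F_+(x).
\end{equation}
The solution of $X'=f(X,\varphi_n(X))$ depends continuously on its initial point in $\Sigma$, and so does its early peak. This peak exceeds $\theta$ at the right endpoint. Either it is at least $\theta$ at the left endpoint, or it equals $\theta$ somewhere on $\Sigma$. Hence there is a critical pair $(x_n,u_n)$, with $x_n\in\Sigma$ and $u_n$ generated by $\varphi_n$.

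Along a subsequence, $x_n\to x\in\Sigma$ and $u_n\to u$ weakly$^*$. The trajectories converge locally uniformly, so $(x,u)$ is critical. By Fatou's lemma, $\liminf_nu_n\leq u\leq\limsup_nu_n$ a.e., and then \eqref{eq:sandwich} shows that $u$ is generated by $F$ from $x$. Proposition \ref{prop:gap}(b) gives (2).
\end{proof}

We now turn to the limits that Theorem \ref{thm:main} places on the results of \cite{FFT}. For a locally semiconcave function $v$ on $\M$, let $\partial_s^+v\leq\partial_s^-v$ be its right and left derivatives in $s$. The verification theorem \cite[Theorem 3.3]{FFT} uses the condition $u\in U^\star(S,\{\partial_s^+v(X),\partial_s^-v(X)\})$, and \cite[Proposition 3.5]{FFT} concerns a closed-loop flow defined for a.e.\ initial state.

\begin{corollary}
\label{cor:FFT}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] For every locally semiconcave $v:\M\to\R$, there are $x\in Q$ and $u\in\mathcal{U}$ such that $J(x;u)>N_\eps V(x)$ and, with $X=X^{x,u}$,
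$$u(t)\in U^\star\big(S(t),[\partial_s^+v(X(t)),\partial_s^-v(X(t))]\big)\qquad\text{for a.e. }t\geq0.$$
\item[(b)] There is no continuous map $(t,x)\mapsto X(t;x)$ on $\R_+\times Q$ such that $X(\cdot\,;x)$ is an optimal trajectory from $x$ for a.e.\ $x\in Q$.
\item[(c)] The cost of every locally Lipschitz feedback $\M\to U$ exceeds $N_\eps V$ on a nonempty open set of initial states.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Locally, $v$ is the sum of a concave function and a smooth one. Hence $\partial_s^+v$ is lower semicontinuous and $\partial_s^-v$ is upper semicontinuous. As $U^\star$ is continuous and nondecreasing in $p$, the right-hand side is an interval feedback, and Theorem \ref{thm:main}(2) applies.

(b) By Proposition \ref{prop:exist}, $X(\cdot\,;x)$ would be optimal for every $x\in Q$. Its early peak would be a continuous function on $Q$. By Proposition \ref{prop:gap}, this function would be above $\theta$ on the right edge, below $\theta$ on the left edge, and never equal to $\theta$, which is impossible.

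(c) The closed-loop solution is unique, and its cost is continuous in $x$ by dominated convergence. Since $V$ is continuous, the claim follows from Theorem \ref{thm:main}(2).
\end{proof}

Combining the two theorems, and noting that $N_\eps\to\infty$ as $\eps\to0$, we obtain the announced threshold.

\begin{corollary}
\label{cor:threshold}
Fix any $\beta,\gamma,a,b>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Ro\leq1$;
\item[(ii)] for all $\eta,r,\Ub>0$, $V$ is differentiable on $\M$;
\item[(iii)] for all $\eta,r,\Ub>0$, the optimal control is unique from every $x\in\M$;
\item[(iv)] there is $N<\infty$ such that, for all $\eta,r,\Ub>0$, some continuous feedback generates from every $x\in\M$ only controls with $J(x;u)\leq NV(x)$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\Ro\leq1$, Theorem \ref{thm:smooth} gives (ii), (iii), and (iv) with $N=1$. If $\Ro>1$, \eqref{eq:regime} can be satisfied for every small $\eps$, so Theorem \ref{thm:main} contradicts each of them.
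\end{proof}

\section{Conclusions}
\label{sec:concl}

For SIRS vaccination with quadratic costs, a classical solution is available for all values of the remaining parameters exactly when $\Ro\leq1$. For each $\Ro>1$ there are parameters at which the non-smooth viewpoint of \cite{FFT} is necessary, and continuous rules can be worse than optimal by an arbitrarily large factor.

Some questions remain open. Theorem \ref{thm:main} allows the values of $\beta,\gamma,a,b$ used in the simulations of \cite{FFT}, but it requires other values of $\eta,r,\Ub$; neither of our theorems decides whether $V$ is smooth in those simulations. We do not know whether indifference points can occur when the capacity exceeds the elimination level. Finally, we do not claim that the growth rate of $N_\eps$ is best possible, nor that the condition $r\geq2(\beta-\gamma)$ is necessary when $\Ro>1$.

\appendix

\section{Technical Results}

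\begin{proof}[Proof of Proposition \ref{prop:exist}]
Let $x_n\to x$ and $u_n\to u$ weakly$^*$. The trajectories $X_n=X^{x_n,u_n}$ are bounded and uniformly Lipschitz. Since $f$ is affine in $u$, every locally uniform limit point solves \eqref{eq:dyn} with data $(x,u)$. Hence $X_n\to X^{x,u}$. It follows that $u_nS_n\to uS$ weakly in $L^2(\R_+,e^{-rt}\mathrm{d}t)$, so that $J(x;u)\leq\liminf_nJ(x_n;u_n)$.

By the weak$^*$ sequential compactness of $\mathcal{U}$, optimal controls exist and $V$ is lower semicontinuous. Existence and $I>0$ give $V>0$. Each $J(\cdot\,;u)$ is continuous, so $V$ is also upper semicontinuous. Finally, if each $u_n$ is optimal, then $J(x;u)\leq\lim_nV(x_n)=V(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diff}]
Let $u$ be optimal from $x$, with trajectory $X$. Let $p=(p_s,p_i)$ solve the linear equation
\begin{equation}
\label{eq:p}
p'=-D_xf(X,u)^{\top}p-e^{-rt}D_xC(X,u),\qquad p(0)=DV(x).
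\end{equation}
Fix $T>0$ and $\tilde u\in\mathcal{U}$. For small $\delta\geq0$, set $u_\delta:=u+\delta(\tilde u-u)$ on $[0,T]$. Let $X_\delta$ solve \eqref{eq:dyn} on $[0,T]$ with control $u_\delta$ and terminal condition $X_\delta(T)=X(T)$; it stays in $\M$ if $\delta$ is small. Then
$$V(X_\delta(0))\leq\int_0^Te^{-rt}C(X_\delta,u_\delta)\d t+\int_T^\infty e^{-rt}C(X,u)\d t,$$
with equality at $\delta=0$. Let $\chi:=\partial_\delta X_\delta|_{\delta=0}$. Differentiating at $\delta=0$,
$$\langle p(0),\chi(0)\rangle\leq\int_0^Te^{-rt}\big(\langle D_xC,\chi\rangle+bS^2u(\tilde u-u)\big)\d t.$$
Now $\chi(T)=0$ and $\langle p,\chi\rangle'=-e^{-rt}\langle D_xC,\chi\rangle-p_sS(\tilde u-u)$. Therefore
$$\int_0^T\big(e^{-rt}bS^2u-p_sS\big)(\tilde u-u)\d t\geq0.$$
As $T$ and $\tilde u$ are arbitrary, $u(t)=U^\star(S(t),e^{rt}p_s(t))$ for a.e.\ $t$. Substituting this into \eqref{eq:dyn} and \eqref{eq:p}, we see that $(X,p)$ solves a locally Lipschitz system of ODEs with initial datum $(x,DV(x))$. This determines $(X,p)$, and hence $u$, and the claims follow.
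\end{proof}

\end{document}
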